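# Content-Style Identification from Polynomially Many Samples via Factorwise Differential Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifiability theory for nonlinear content-style models describes what infinitely many samples determine. A smooth generator of $d$ factors generally takes exponentially many samples to learn, so this theory leaves open whether disentanglement is statistically feasible. We prove that it is feasible when differential independence holds factor by factor. We consider a nonparametric class of such generators, with bounded and statistically dependent factors, under a curvature non-degeneracy condition. Then $\mathrm{poly}(D,1/\varepsilon)$ unlabeled samples in $\mathbb R^D$ from one domain recover all factors and the generator to accuracy $\varepsilon$. The guarantee is uniform over the latent cube, so it covers counterfactual combinations far from every sample. The exponent of the rate is independent of the dimension and tends to $1$ as smoothness grows. The main tool is a rigidity theorem: two such generators that are close on the coordinate planes through one point are close everywhere, with a loss of only $O(d^3)$. When orthogonality holds only between the content and style blocks, exponentially many samples can be necessary, even with labels.

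## 1 Introduction

Counterfactual generation and domain translation combine the content of one observation with the style of another. A learner that sees only unpaired data must therefore find the latent factors. It must also evaluate the generator at combinations of factors that it has never seen.

Orthogonality of the generator's Jacobian is a prominent inductive bias for this purpose. It is imposed between individual factors in independent mechanism analysis (IMA) (Gresele et al., 2021) and in GAN regularization (Wei et al., 2021). Timilsina et al. (2026) impose it between the content and style blocks, under the name *content-style differential independence* (CSDI).

### 1.1 Existing Approaches and Challenges

Identifiability results for orthogonal generators assume that the data distribution is matched exactly (Buchholz et al., 2022; Timilsina et al., 2026; Simon et al., 2026). They do not say how much data is needed. Finite-sample results for nonlinear ICA use auxiliary variables, independent sources and an assumed complexity bound on a network class (Lyu & Fu, 2022; Jiang, 2026).

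For nonparametric generators there are two obstacles. First, the $C^m$ functions of $d$ variables have metric entropy of order $\varepsilon^{-d/m}$. Second, if each factor's range is cut in half, polynomially many samples miss almost all of the $2^d$ resulting regions, and counterfactual queries can fall in any of them. This leads to our question: *can Jacobian orthogonality deliver unsupervised disentanglement, and every counterfactual, from polynomially many samples?*

### 1.2 Contributions

*(i) Identification with polynomial sample complexity.* We answer the question affirmatively for factorwise differential independence (Theorem 3.4). The uniform error after $n$ samples is at most
$$\mathrm{poly}(D)\,n^{-\frac{(m-2)(m-6)}{m(m+4)}},$$
where $m\ge7$ is the smoothness of the generator. The factors may be dependent, and their density is never estimated. Additional domains are used only to label the recovered factors as content or style (Corollary 3.5). To our knowledge, this is the first polynomial sample bound for a nonparametric class of generators defined by Jacobian orthogonality. It fails under two-block CSDI alone (Proposition 3.6).

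*(ii) Rigidity in high dimension.* It is classical that an orthogonal coordinate system is determined by functions of two variables. We prove that this determination is stable on the whole cube, with constants polynomial in the dimension (Theorem 4.1). This removes both obstacles.

## 2 Background

### 2.1 Multi-Domain Content-Style Model

In domain $u\in[N]$, data are generated by
$$x=g(z)\in\mathbb R^D,\qquad z=(c,s)\sim p^{(u)}\ \text{ on }\ Q=[0,1]^d,$$
where $d=d_C+d_S\le D$. The law of the content $c$ is the same in all domains. The generator is defined on the larger cube $Q^+=[-1,2]^d$. We assume $d\ge2$, and $d\ge3$ if $D=d$.

**Assumption 2.1 (Dependent factors).** Each latent density $p$ is positive and $C^1$ on $Q$, with $|\partial_i\log p|\le B$ for all $i$.

This allows interactions of every order, and $p$ may vary by a factor $e^{Bd}$ over $Q$.

We observe $y_1,\dots,y_n$ with $|y_t-x_t|\le\xi$, where $x_1,\dots,x_n$ are independent samples from one domain. The errors may be adversarial.

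### 2.2 Finite-Sample Identifiability

A learned generator $\hat g$ defines an encoder $\hat f(x)\in\arg\min_{z\in Q^+}|x-\hat g(z)|$. Factors can be recovered only up to order and individual reparametrization. Fix $L\ge1$. Call $\phi:Q\to Q^+$ a *relabeling* if $\phi(z)_{\pi(i)}=\phi_i(z_i)$ for a permutation $\pi$ and $C^1$ functions with $(2L^2)^{-1}\le|\phi_i'|\le2L^2$.

Write $J$ for the Jacobian. We call $\hat g$ **$\varepsilon$-accurate** if some relabeling satisfies, for **every** $z\in Q$,
$$|\hat f(g(z))-\phi(z)|+|\hat g(\phi(z))-g(z)|+\|J(\hat g\circ\phi)(z)-Jg(z)\|\le\varepsilon .$$

## 3 Proposed Method

### 3.1 Differentially Independent Factors

CSDI requires the columns of $J_cg$ to be orthogonal to those of $J_sg$. We use a stronger, factorwise condition.

**Assumption 3.1 (Factorwise differential independence, FDI).** For all $i\ne j$,
$$\langle\partial_ig,\partial_jg\rangle=0\qquad\text{and}\qquad\partial_i\partial_jg\in\operatorname{range}(Jg).$$

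When $D=d$, the second condition is automatic, and FDI is exactly the IMA condition. When $D>d$, the second condition holds for additive generators. It also holds whenever $g$ comes from a square IMA generator by freezing $D-d$ factors; see (2) in Appendix A.

Fix an integer $m\ge7$ and $M\ge1$. Let $\mathcal G$ be the class of all $C^m$ maps $g:Q^+\to\mathbb R^D$ that satisfy FDI and the following bounds:

- **(R1)** $L^{-1}|z-z'|\le|g(z)-g(z')|\le L|z-z'|$.
- **(R2)** $\sum_{j\ne i}|\partial_i\partial_jg|^2\le L^2$ for every $i$.
- **(R3)** $|\partial^\alpha g|\le M$ for $|\alpha|\le m$.

Condition (R2) bounds the total effect of one factor on the other Jacobian columns. We regard $m$ and $L$ as constants, while $M$ may grow polynomially with $D$.

**Learning Objective.** Let $E_1,\dots,E_D$ be the standard basis, and set
$$\mathcal V=\{\pm E_1,\dots,\pm E_D\},\qquad \eta=n^{-(m-2)/m}+\xi,\qquad\sigma=\eta^{(m-1)/(m+4)}.$$
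We choose a generator that covers the data and as few perturbed copies of the data as possible:
$$\min_{\hat g\in\mathcal G}\ \sum_{t=1}^n\sum_{v\in\mathcal V}\mathbf 1\{y_t+\sigma v\in\hat g(Q)\}\quad\text{s.t.}\quad\operatorname{dist}(y_t,\hat g(Q))\le\xi\ \ \forall t.\tag{1}$$
If $g\in\mathcal G$, a minimizer exists, because $g$ is feasible and the objective takes integer values. When $D>d$, the analysis uses only feasibility, so any generator in $\mathcal G$ that reconstructs the samples will do.

### 3.2 Identifiability Result

We need the data to curve differently along different factors. If $D>d$, this concerns the data manifold, and we set $\mathcal F=\{Q\}$. If $D=d$, it concerns the boundary of the support, and $\mathcal F$ consists of the three facets $\{z\in Q:z_k=0\}$, $k=1,2,3$.

For $F\in\mathcal F$, let $I_F$ be the set of its free coordinates. Let $\Pi_F^\perp$ project onto the orthogonal complement of $\{\partial_ig:i\in I_F\}$. The normal curvature of $g(F)$ along factor $i\in I_F$ is
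$$\nu_i=\Pi_F^\perp\partial_i^2g\,/\,|\partial_ig|^2 .$$

**Assumption 3.2 (Curvature separation).** There is $\tau\in(0,1]$ such that, for all $F\in\mathcal F$ and all $i\ne j$ in $I_F$,
$$\max\Big\{|\nu_i-\nu_j|,\ \max_{k\in I_F}|\partial_k(\nu_i-\nu_j)|\Big\}\ge\tau\quad\text{on }F.$$

Two curvatures may thus coincide, provided that they separate to first order. The assumption is made only on the true generator.

**Example 3.3.** Let $W(z)=\sum_i(z_i+\lambda_iz_i^2/2)$, where $\lambda_i=\kappa i/d$ and $\kappa>0$ is a small absolute constant. The Ribaucour transform of the Cartesian grid,
$$g(z)=z-2W\nabla W/|\nabla W|^2,$$
lies in $\mathcal G$ with $L=2$ and $M=\mathrm{poly}(d)$. It has a dense Jacobian and satisfies Assumption 3.2 with $\tau=\kappa/d^2$. Its restriction to $z_1=0$ is an example with more outputs than factors.

**Theorem 3.4 (Identification from polynomially many samples).** *Let $g\in\mathcal G$, and let Assumptions 2.1 and 3.2 hold. With probability at least $1-\exp(-n^{2/m})$, every solution of (1) is $\varepsilon_n$-accurate, where*
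$$\varepsilon_n=C\Big(\frac{e^BDM}{\tau}\Big)^{C}\Big(n^{-\frac{m-2}{m}}+\xi\Big)^{\frac{m-6}{m+4}}$$
*and $C$ depends only on $m$ and $L$.*

The proof is in Appendix B. Without noise, $\mathrm{poly}(D,M,e^B,1/\tau,1/\varepsilon,\log(1/\delta))$ samples give accuracy $\varepsilon$ with probability $1-\delta$. The exponent of $1/n$ is at least $1-12/m$.

To separate content from style, solve (1) on the first domain and encode $n$ samples from each domain. Given $\gamma>0$, declare a learned coordinate to be style if its empirical distribution functions in some two domains differ somewhere by more than $\gamma/2$. This splits $\hat f$ as $(\hat c,\hat s)$, with no prior knowledge of $d_C$.

**Corollary 3.5 (Content, style and all counterfactuals).** *In the setting of Theorem 3.4, suppose each style coordinate has marginal laws at Kolmogorov distance at least $\gamma$ in some two domains. Suppose also that*
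$$4L^3e^B(\varepsilon_n+\xi)+\sqrt{\log(2Nd/\delta)/(2n)}<\gamma/4 .$$
*With probability at least $1-\delta-\exp(-n^{2/m})$, the split is correct, and all $x=g(c,s)$ and $x'=g(c',s')$ in $g(Q)$ satisfy*
$$|\hat g(\hat c(x),\hat s(x'))-g(c,s')|\le(2L+1)\varepsilon_n .$$

### 3.3 Impact of Inexact and Blockwise Orthogonality

Theorem 3.4 also covers misspecification. Suppose the true generator $g^*$ is within $\xi$, uniformly on $Q$, of a generator $g$ that satisfies the assumptions. Then its samples are admissible observations $y_t$. No derivatives of $g^*$ need to be controlled.

The next result shows what cannot be relaxed.

**Proposition 3.6 (Limits).** *Let $D=d\ge4$ and $L=4$, and let $M$ and $1/\tau$ be sufficiently large fixed powers of $d$. There is a constant $C$, independent of $d$ and $n$, for which the following hold.*

*(a) There are two generators satisfying CSDI with $d_S=1$, (R1)–(R3) and Assumption 3.2, and one counterfactual query, with the following property. Given at most $2^{d-2}$ labeled pairs $(z,g(z))$ with uniform content, from any number of domains, every estimator errs by at least $d^{-C}$ with probability at least $1/4$ under one of the two.*

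*(b) Without Assumption 3.2, two generators in $\mathcal G$ that are not related by a relabeling can produce the same data distribution.*

*(c) Under the assumptions of Theorem 3.4, no estimator with values in $\mathcal G$ is $(d^{-C}/n)$-accurate with probability at least $3/4$ for all models.*

By (c), the exponent in Theorem 3.4 is within $12/m$ of the best possible when $D=d$. Appendix C proves Example 3.3, Corollary 3.5 and Proposition 3.6.

## 4 Rigidity in High Dimension

For $a\in Q$, let $\ell_i(a)\subset Q$ be the line through $a$ on which only $z_i$ varies. Let $P_{ij}(a)\subset Q$ be the plane through $a$ on which only $z_i$ and $z_j$ vary. Define
$$\Delta_a(g,\tilde g)=\max_{i\ne j}\ \sup_{P_{ij}(a)}\big(|g-\tilde g|+|\partial_i(g-\tilde g)|+|\partial_i\partial_j(g-\tilde g)|\big).$$

**Theorem 4.1 (Polynomial rigidity).**

*(a) Let $g,\tilde g\in C^3(Q;\mathbb R^D)$ satisfy FDI and (R2), with all Jacobian column norms in $[L^{-1},L]$. For every $a\in Q$,*
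$$\max_i\sup_Q|\partial_ig-\partial_i\tilde g|\le C_L\,d^2\,\Delta_a(g,\tilde g),\qquad\sup_Q|g-\tilde g|\le C_L\,d^3\,\Delta_a(g,\tilde g),$$
*where $C_L$ depends only on $L$.*

*(b) For $0<\varepsilon\le1$, the class $\mathcal G$ contains an $\varepsilon$-net $\mathcal N$ for the uniform norm on $Q$ with*
$$\log|\mathcal N|\le C(DM)^C\varepsilon^{-2/(m-2)},\qquad C=C(m,L).$$

A direct Grönwall estimate across the cube gives constants that are superpolynomial in $d$. The proof in Appendix A instead splits the Jacobian frame into $d$ elementary solutions of a linear system. Each has a dimension-free bound, and each can be compared across the two generators using the planes alone.

Theorem 3.4 uses rigidity twice. Part (b) shows that the learned support fits the true one at most random points. Curvature separation then aligns the factors on all coordinate planes through one well-chosen point. Part (a) extends this alignment to the whole cube.

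## 5 Related Works

**Identifiability with Orthogonal Jacobians.** Buchholz et al. (2022) prove identifiability for conformal maps and a local form of it for orthogonal maps. They conjecture that typical IMA models are identifiable. Simon et al. (2026) treat dependent factors on a cube. They assume analytic generators and a condition on the relative frame of every two members of the model class. Timilsina et al. (2026) combine CSDI with a domain variability assumption. These results concern exact distributions.

**Finite Samples and Extrapolation.** Lyu & Fu (2022) and Jiang (2026) take the complexity of the model class as an input. Here it follows from the differential constraint. Lachapelle et al. (2023) show that additive decoders extrapolate to new combinations of factors. Theorem 4.1 gives quantitative extrapolation without additivity. Objective (1) borrows the use of artificial negative samples from noise-contrastive estimation (Gutmann & Hyvärinen, 2010).

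**Orthogonal Coordinate Systems.** Maps satisfying FDI are the classical orthogonal conjugate nets. Their structure equations, Dupin's theorem that coordinate lines are curvature lines, and their dependence on functions of two variables are in Darboux (1910). Bobenko et al. (2003) prove local existence, uniqueness and approximation from data on coordinate planes in a fixed dimension. Their results include the determination of a triply orthogonal system by three umbilic-free surfaces, which is the geometric idea behind Assumption 3.2. Our comparison argument was suggested by the linear structure of the dressing method (Zakharov, 1998). Its new feature is the polynomial dependence on $d$.

## 6 Conclusion

Factorwise differential independence reduces the statistical complexity of a generator to that of polynomially many functions of two variables. With curvature separation, polynomially many unlabeled samples recover dependent factors and all their counterfactual combinations.

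**Limitations and Future Works.** The guarantee concerns samples. We do not know a polynomial-time algorithm for (1), and we report no experiments. The degree of the polynomial in $D$ grows with $m$ and is not optimized, and the constant grows exponentially in a power of $L$. For $D=d$ the argument uses the boundary of the support, and for $D>d$ it uses the second condition in FDI. Extending the result to many blocks of bounded size is a natural next step.

---

# Supplementary Materials

## A Proof of Theorem 4.1

Until the proof of part (b), $C$ denotes constants that depend only on $L$.

### A.1 Structure Equations

Set $h_i=|\partial_ig|$ and $e_i=\partial_ig/h_i$. For $i\ne j$, set $\beta_{ij}=\partial_ih_j/h_i$.

For distinct $i,j,k$, the quantity $\langle\partial_i\partial_jg,\partial_kg\rangle$ is symmetric in $(i,j)$. Differentiating $\langle\partial_jg,\partial_kg\rangle=0$ shows that it is antisymmetric in $(j,k)$. Hence it vanishes. Also $\langle\partial_i\partial_jg,e_i\rangle=\partial_jh_i$. Since $\partial_i\partial_jg\in\operatorname{range}(Jg)$,
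$$\partial_i\partial_jg=(\partial_jh_i)e_i+(\partial_ih_j)e_j.\tag{2}$$
Therefore, for $k\ne i$,
$$\partial_ke_i=\beta_{ik}e_k,\qquad\partial_kh_i=\beta_{ki}h_k.\tag{3}$$
Comparing $\partial_k\partial_je_i$ with $\partial_j\partial_ke_i$, and combining (2) with (R2), gives
$$\partial_k\beta_{ij}=\beta_{ik}\beta_{kj}\quad(i,j,k\text{ distinct}),\qquad\sum_{k\ne i}(\beta_{ik}^2+\beta_{ki}^2)\le L^4.\tag{4}$$
The transposed array $\beta^\top$ also satisfies (4).

### A.2 Elementary Solutions

Let $\beta$ be any $C^1$ array on $Q$ satisfying (4). A *$\beta$-solution* is a tuple of continuous functions $\psi_1,\dots,\psi_d$, with values in a Euclidean space, such that
$$\partial_k\psi_i=\beta_{ik}\psi_k\qquad(k\ne i).$$
It has *type $(j,b)$* if $\psi_i=0$ on $\{z_j=b\}$ for all $i\ne j$. In that case $\partial_k\psi_j=0$ on $\{z_j=b\}$ for all $k\ne j$, so
$$\psi_j\text{ is constant on }\{z_j=b\}.\tag{5}$$

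**Lemma A.1.** *Let $a\in Q$.*

*(i) If $\psi$ is a solution and $\psi_i=0$ on $\ell_i(a)$ for every $i$, then $\psi=0$.*

*(ii) For every $j$, every $b\in[0,1]$ and every continuous $\omega$ on $[0,1]$, there is a solution of type $(j,b)$ with $\psi_j=\omega$ on $\ell_j(a)$ and $\max_i\sup_Q|\psi_i|\le C\|\omega\|_\infty$.*

*(iii) Every solution is a sum $\psi=\sum_j\psi^{(j)}$, where $\psi^{(j)}$ has type $(j,a_j)$ and $\max_i\sup_Q|\psi^{(j)}_i|\le C\sup_{\ell_j(a)}|\psi_j|$.*

*Proof.* (i) Let $\lambda=2L^2$ and $S=\max_i\sup_Qe^{-\lambda|z-a|_1}|\psi_i(z)|$. Join $\ell_i(a)$ to $z$ by changing the coordinates $k\ne i$ one at a time. The $\ell^1$ distance to $a$ increases at unit speed along this path. Integration gives $|\psi_i(z)|\le L^2\lambda^{-1}Se^{\lambda|z-a|_1}$. Thus $S\le S/2$, so $S=0$.

(ii) Write $z=(x,w)$, where $x=z_j$ and $w$ collects the other coordinates. For $k\ne j$, define operators on continuous functions of $x$ by
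$$(V_k(w)\omega)(x)=\int_b^x\beta_{kj}(y,w)\,\omega(y)\,dy,\qquad A_k(w)=\beta_{jk}(\cdot,w)\,V_k(w).$$
They are $C^1$ in $w$ in the operator norm. For distinct $j,k,l$ we claim that
$$\partial_lV_k+V_kA_l=\beta_{kl}V_l.\tag{6}$$
Applied to $\omega$, both sides vanish at $x=b$. By (4), both have $x$-derivative $\beta_{kl}\beta_{lj}\omega+\beta_{kj}\beta_{jl}V_l\omega$. This proves (6). It follows that
$$\partial_lA_k+A_kA_l=\beta_{jl}\beta_{lk}V_k+\beta_{jk}\beta_{kl}V_l,$$
which is symmetric in $k$ and $l$.

This symmetry lets us solve $\partial_kU=A_kU$ with $U(w^0)=\omega$, where $w^0=(a_k)_{k\ne j}$. Indeed, solve the linear equation
$$\frac{d}{dt}U_t=\sum_{k\ne j}(w_k-a_k)A_k\big(w^0+t(w-w^0)\big)U_t,\qquad U_0=\omega .$$
By the symmetry, $\partial_{w_l}U_t-tA_l(w^0+t(w-w^0))U_t$ solves the same equation with initial value zero. It therefore vanishes, and $U=U_1$ is the required solution.

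By Cauchy–Schwarz and (4), the operator in this equation has norm at most
$$\sup_{x,y,w}\sum_{k\ne j}|\beta_{jk}(x,w)|\,|\beta_{kj}(y,w)|\le L^4 .$$
Hence $\|U(w)\|_\infty\le e^{L^4}\|\omega\|_\infty$.

Set $\psi_j=U$ and $\psi_k=V_kU$. The equations for $\partial_k\psi_j$ and $\partial_j\psi_k$ hold by construction, and (6) gives $\partial_l\psi_k=\beta_{kl}\psi_l$. Finally, $\psi_k$ vanishes at $x=b$, and $|\psi_k|\le L^2e^{L^4}\|\omega\|_\infty$.

(iii) Take $\psi^{(j)}$ from (ii), with $b=a_j$ and $\omega=\psi_j|_{\ell_j(a)}$. For $i\ne j$ we have $\ell_i(a)\subset\{z_j=a_j\}$, so $\psi_i^{(j)}$ vanishes on $\ell_i(a)$. Now apply (i) to $\psi-\sum_j\psi^{(j)}$. ∎

### A.3 Comparing Two Systems

**Lemma A.2.** *Let $\beta$ and $\tilde\beta$ satisfy (4). Let $\psi$ be a $\beta$-solution, and let $\tilde\psi$ be a $\tilde\beta$-solution with all $|\tilde\psi_i|\le L$. Suppose that, for all $i\ne j$,*
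$$|\psi_i-\tilde\psi_i|\le\Delta\ \text{ on }\ell_i(a),\qquad|\beta_{ij}-\tilde\beta_{ij}|\le\Delta\ \text{ on }P_{ij}(a).$$
*Then $|\psi_i-\tilde\psi_i|\le Cd^2\Delta$ on $Q$ for all $i$.*

*Proof.* Fix a target $z^*\in Q$. We construct a $\beta$-solution $\chi$ that equals $\tilde\psi$ at $z^*$ and is close to $\tilde\psi$ on the lines through $a$.

Apply Lemma A.1(iii) at $z^*$ to write $\tilde\psi=\sum_j\tilde\psi^{(j)}$. Each $\tilde\psi^{(j)}$ is a $\tilde\beta$-solution of type $(j,z_j^*)$, with components bounded by $C$. By Lemma A.1(ii), there is a $\beta$-solution $\chi^{(j)}$ of the same type with $\chi_j^{(j)}=\tilde\psi_j^{(j)}$ on $\ell_j(a)$. Put $\chi=\sum_j\chi^{(j)}$.

*At the target.* For $i\ne j$, both $\chi_i^{(j)}$ and $\tilde\psi_i^{(j)}$ vanish at $z^*$. By (5), their $j$-th components are constant on $\{z_j=z_j^*\}$. These constants agree, because this hyperplane meets $\ell_j(a)$. Therefore $\chi(z^*)=\tilde\psi(z^*)$.

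*On the planes.* Fix $i\ne j$, and let $\theta=\chi^{(j)}-\tilde\psi^{(j)}$. On $P_{ij}(a)$,
$$|\partial_j\theta_i|\le L^2|\theta_j|+C\Delta,\qquad|\partial_i\theta_j|\le L^2|\theta_i|+C\Delta .$$
Moreover, $\theta_i=0$ where $z_j=z_j^*$, and $\theta_j=0$ where $z_i=a_i$.

Let $\mu(t)$ be the maximum of $|\theta_j|$ on the segment $\{z_i=t\}$ of this plane. The first inequality gives $|\theta_i|\le L^2\mu(t)+C\Delta$ on that segment. The second then gives
$$\mu(t)\le\Big|\int_{a_i}^t\big(L^4\mu(t')+C\Delta\big)\,dt'\Big|.$$
By Grönwall's inequality, $|\theta_i|+|\theta_j|\le C\Delta$ on $P_{ij}(a)$.

*Conclusion.* Sum over $j$, noting that the term $j=i$ vanishes on $\ell_i(a)$. We obtain $|\chi_i-\tilde\psi_i|\le Cd\Delta$ on $\ell_i(a)$, and hence $|\chi_i-\psi_i|\le Cd\Delta$ there. Since $\chi-\psi$ is a $\beta$-solution, Lemma A.1(iii) bounds its components by $Cd^2\Delta$ on $Q$. Evaluating at $z^*$ proves the lemma. ∎

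### A.4 Completion of the Proof

(a) By (2), $\beta_{ij}=\langle\partial_i\partial_jg,\partial_jg\rangle/(h_ih_j)$. Hence $h_i,e_i,\beta_{ij}$ differ from their counterparts for $\tilde g$ by at most $C\Delta_a$ on $P_{ij}(a)$.

By (3), $(e_i)$ is a $\beta$-solution and $(h_i)$ is a $\beta^\top$-solution. Applying Lemma A.2 to both bounds the difference of $\partial_ig=h_ie_i$ and $\partial_i\tilde g$ by $Cd^2\Delta_a$. Integration from $a$ bounds $|g-\tilde g|$ by $Cd^3\Delta_a$.

(b) We use the bound of Kolmogorov & Tikhomirov (1959). For $\delta\le M$, the functions on $[0,1]^2$ whose derivatives up to order $k$ are bounded by $M$ can be partitioned into $\exp(C_k(M/\delta)^{2/k})$ sets of uniform diameter at most $\delta$.

Take $a=0$. The quantity $\Delta_a$ involves at most $3d^2D$ scalar functions of two variables, each in this class with $k=m-2$. Apply the bound to each with $\delta=\varepsilon/(3C_Ld^3\sqrt D)$, and take the common refinement. By (a), each resulting part of $\mathcal G$ has uniform diameter at most $\varepsilon$ on $Q$. Choose one generator from each nonempty part. ∎

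## B Proof of Theorem 3.4

Let $\Lambda=e^BDM/\tau$. We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le C\Lambda^CY$ with $C=C(m,L)$. A quantity is *small* if it is at most $1/(C\Lambda^C)$ for a sufficiently large such $C$. We may assume that $\eta$ is small, since otherwise the theorem holds with $\phi=\mathrm{id}$.

Set $r=1/\lfloor\eta^{-1/(m+4)}\rfloor$. Then
$$r\le2\eta^{1/(m+4)},\qquad\sigma\le r^{m-1},\qquad\eta/\sigma\le r^5 .$$
Write $\Omega,\hat\Omega,\Omega'$ for the images of $Q$ under $g,\hat g,g'\in\mathcal G$, and $f,\hat f,f'$ for the encoders. The boundary $\partial\hat\Omega$ in $\mathbb R^D$ equals $\hat\Omega$ if $D>d$. It equals $\hat g(\partial Q)$ if $D=d$.

### B.1 Three Lemmas

**Lemma B.1 (Encoders).** *There is $\rho\gtrsim1$ such that, for every $\hat g\in\mathcal G$, the encoder is unique and $C^{m-1}$ within distance $\rho$ of $\hat\Omega$. There its derivatives up to order $m-1$ are $O(1)$, and $\hat g\circ\hat f=\mathrm{id}$ if $D=d$.*

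*Proof.* Suppose $|x-\hat g(z^0)|<\rho$ with $z^0\in Q$. By (R1), every minimizer of $\frac12|x-\hat g(z)|^2$ lies within $2L\rho$ of $z^0$. For small $\rho$, the ball of radius $3L\rho$ about $z^0$ is interior to $Q^+$. On this ball the Hessian is $J\hat g^\top J\hat g+O(\rho)\succeq\frac12L^{-2}I$.

The minimizer is therefore the unique zero of $J\hat g(z)^\top(\hat g(z)-x)$ in the ball, and the implicit function theorem applies. Each derivative of order at most $m-1$ is a sum of $O(1)$ products of a bounded number of factors. These factors are entries of the inverse Hessian, of $\hat g-x$, or of derivatives of $\hat g$, and all are $O(1)$. If $D=d$, then $J\hat g$ is invertible, so $\hat g(\hat f(x))=x$. ∎

**Lemma B.2 (Boundary layers).** *Let $D=d$ and $x=g(z)$ with $z\sim p$.*

*(i) For $g'\in\mathcal G$, $v\in\mathbb R^d$ and $t>0$, we have $\mathbb P(\operatorname{dist}(x+v,\partial\Omega')\le t)\lesssim t$.*

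*(ii) The log-density of $x$ is $O(1)$-Lipschitz on $\Omega$. Hence $\mathbb P(x+v\in A)\le2\,\mathbb P(x\in A)$ for $A\subset\Omega$ and small $|v|$.*

*Proof.* (i) We may assume that $t$ is small. On the event, there are $l\in[d]$ and $b\in\{0,1\}$ for which $H(z)=f_l'(g(z)+v)-b$ satisfies $|H|\le Lt$. By Lemma B.1, $H$ is defined on a ball of radius $\gtrsim1$ about such a point, with second derivatives $O(1)$. By (R1), $|\nabla H|\ge L^{-2}$, so $|\partial_iH|\ge L^{-2}d^{-1/2}$ at this point for some $i$.

Fix $l,b,i$ and the coordinates other than $z_i$. Cut $[0,1]$ into $O(1)$ short intervals. On any interval containing such a point, $H$ is defined and $|\partial_iH|\ge\frac12L^{-2}d^{-1/2}$, so the interval contributes length $O(t)$. The conditional density of $z_i$ is at most $e^B$. Summing over the intervals and over $l,b,i$ proves (i).

(ii) The density at $g(z)$ is $p(z)/\prod_ih_i(z)$. Its logarithm has gradient $O(1)$ on the convex set $Q$. Now use (R1). ∎

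**Lemma B.3 (Smallness on a cell).** *Let $K\subset\mathbb R^q$ be a cube of side $r$, with $q\le d$, and let $1\le k\le m$. Suppose $\omega\in C^k(K)$ has $k$-th derivatives $O(1)$, and $\omega=O(r^k)$ on a set $E\subset K$ with $|E|\ge|K|/(4d)$. Then $\partial^\alpha\omega=O(r^{k-|\alpha|})$ on $K$ for all $|\alpha|\le k$.*

*Proof.* Let $P$ be a Taylor polynomial of $\omega$ of degree $k-1$ at a point of $K$. Then $\partial^\alpha(\omega-P)=O(r^{k-|\alpha|})$ on $K$.

The inequality of Brudnyi & Ganzburg (1973) holds for any convex body $K\subset\mathbb R^q$, any measurable $E\subset K$ and any polynomial of degree at most $k-1$. It states that
$$\sup_K|P|\le(4q|K|/|E|)^{k-1}\sup_E|P|.$$
Thus $P=O(r^k)$ on $K$. Markov's inequality in one variable gives $\sup_K|\partial_iP|\le2k^2r^{-1}\sup_K|P|$. Iterating it proves the claim. ∎

### B.2 Step 1 (Fitting the support)

For a solution $\hat g$ of (1), put $\Psi(z)=\operatorname{dist}(g(z),\partial\hat\Omega)$. Let $z^F$ be the coordinate projection of $z$ onto $F$. We show that, with probability at least $1-\exp(-n^{2/m})$, every solution satisfies
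$$\mathbb P_{z\sim p}\big(\Psi(z^F)>2\sigma\big)\lesssim r^5\qquad\text{for all }F\in\mathcal F.\tag{7}$$

Take an $\eta$-net $\mathcal N$ from Theorem 4.1(b), and add $g$ to it. Then $\log|\mathcal N|\lesssim n^{2/m}\le n\eta$. Let $\tilde x=x+\sigma v$, with $v$ uniform on $\mathcal V$. Let $\mathbb P_n$ average over $v$ and over the noiseless samples $x_t$. For each $g'\in\mathcal N$, consider the four events
$$\operatorname{dist}(x,\Omega')>3\eta,\qquad\tilde x\in\Omega'\setminus\Omega,\qquad\tilde x\in\Omega\setminus\Omega',\qquad\operatorname{dist}(\tilde x,\partial\Omega')\le2L^2\eta .$$
For each such event $A$, the number $\mathbb P_nA$ is an average of $n$ independent variables in $[0,1]$. The multiplicative Chernoff bounds and a union bound give, with the stated probability,
$$\mathbb PA\le2\,\mathbb P_nA+O(\eta),\qquad\mathbb P_nA\le2\,\mathbb PA+O(\eta)\tag{8}$$
for all these events. From now on we fix a sample for which (8) holds.

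Choose $g'\in\mathcal N$ within $\eta$ of $\hat g$. Feasibility gives $\operatorname{dist}(x_t,\Omega')\le2\xi+\eta\le3\eta$ for every $t$. Hence
$$\mathbb P(\operatorname{dist}(x,\Omega')>3\eta)\lesssim\eta.\tag{9}$$
If $D>d$, then $\mathbb P(\Psi>4\eta)\lesssim\eta$. Since $4\eta\le2\sigma$, this proves (7).

Now let $D=d$. We claim that every point of $\hat\Omega\triangle\Omega'$ lies within $L^2\eta$ of $\partial\Omega'$. This is clear for points of $\hat\Omega\setminus\Omega'$. If $g'(z)\notin\hat\Omega$ with $z\in Q$, Lemma B.1 gives $g'(z)=\hat g(\hat z)$ for some $\hat z\notin Q$. Then $|\hat z-z|\le L\eta$, so $z$ is within $L\eta$ of $\partial Q$, and the claim follows.

Thus the indicators of $y_t+\sigma v\in\hat\Omega$ and $x_t+\sigma v\in\Omega'$ differ only on the fourth event. That event has empirical probability $O(\eta)$, by (8) and Lemma B.2(i). The same holds with $g$ in place of both $\hat g$ and $g'$. Since $g$ is feasible and $\hat g$ is optimal,
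$$\mathbb P_n(\tilde x\in\Omega'\setminus\Omega)\le\mathbb P_n(\tilde x\in\Omega\setminus\Omega')+O(\eta).$$
By Lemma B.2 and (9),
$$\mathbb P(\tilde x\in\Omega\setminus\Omega')\le2\,\mathbb P(x\notin\Omega')\lesssim\eta .$$
Use (8) in both directions. Then replace $\Omega'$ by $\hat\Omega$, using the claim and Lemma B.2(i). This gives
$$\mathbb P(x\notin\hat\Omega)+\mathbb P(\tilde x\in\hat\Omega\setminus\Omega)\lesssim\eta.\tag{10}$$

Let $F=\{z_k=0\}$ and $t_0=\sigma/(4L\sqrt d)$. Suppose that $z_k\le t_0$ and $\Psi(z^F)>2\sigma$. The ball of radius $2\sigma$ about $g(z^F)$ contains $x$ and every $x+\sigma v$. It lies either wholly outside or wholly inside $\hat\Omega$.

In the first case, $x\notin\hat\Omega$. In the second, use $|\nabla f_k|\ge1/L$ to choose $v\in\mathcal V$ with
$$f_k(x+\sigma v)\le t_0-\frac{\sigma}{L\sqrt d}+O(\sigma^2)<0 .$$
Then $x+\sigma v\in\hat\Omega\setminus\Omega$. This $v$ has probability $1/(2d)$, and the conditional density of $z_k$ is at least $e^{-B}$. So (10) yields
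$$e^{-B}t_0\,\mathbb P(\Psi(z^F)>2\sigma)\lesssim\eta .$$
Since $\eta/\sigma\le r^5$, this proves (7).

### B.3 Step 2 (Choosing the planes)

Divide each $F\in\mathcal F$ into closed cubic cells of side $r$. Call a cell *good* if $\Psi\le2\sigma$ on at least half of its volume, and *bad* otherwise. On a cell, the density of $z^F$ varies by a factor of at most $e^{Bdr}\le2$. By (7), $z^F$ lies in a bad cell with probability $O(r^5)$.

Let $I_0=\{1,2,3\}$ if $D=d$, and $I_0=\emptyset$ otherwise. Draw $z\sim p$, and obtain $a$ by setting the coordinates in $I_0$ to zero. For each pair $i\ne j$, fix $F\in\mathcal F$ with $i,j\in I_F$. Then $P_{ij}(a)\subset F$. The set $S=(I_0\cup\{i,j\})\cap I_F$ has at most four elements.

Consider the event that some bad cell of $F$ has the same grid indices as $z$ in the coordinates $I_F\setminus S$. It does not depend on $z_S$. Given the other coordinates, $z_S$ has density at least $e^{-4B}$. So on this event, $z^F$ lies in a bad cell with conditional probability at least $e^{-4B}r^4$. The event therefore has probability $O(r)$.

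Since $r$ is small, the union of these events over all pairs has probability less than one. We can thus fix $a$ such that **every plane $P_{ij}(a)$ is covered by good cells of a face $F$ with $i,j\in I_F$.**

### B.4 Step 3 (Aligning the factors on a good cell)

Let $K\subset F$ be a good cell. Then $g(K)$ is within $O(r)$ of $\hat\Omega$. By Lemma B.1, $T=\hat f\circ g$ is $C^{m-1}$ near $K$, with derivatives $O(1)$. In this step, derivatives of $g$ and $T$ are taken along $F$.

If $D>d$, then $|g-\hat g\circ T|\le\Psi\le2r^{m-1}$ on half of $K$. Lemma B.3 gives
$$\partial^\alpha(g-\hat g\circ T)=O(r^{m-3})\quad\text{on }K,\qquad|\alpha|\le2.\tag{11}$$
In this case set $\hat I=[d]$.

If $D=d$, then (11) holds with zero error. Wherever $\Psi\le2\sigma$, the point $T$ is within $2L\sigma$ of $\partial Q$. Hence there are $l\in[d]$ and $b_0\in\{0,1\}$ with $T_l-b_0=O(r^{m-1})$ on a fraction at least $1/(4d)$ of $K$. By Lemma B.3, the first and second derivatives of $T_l$ are $O(r^{m-3})$ on $K$. In this case set $\hat I=[d]\setminus\{l\}$.

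In both cases $|\hat I|=|I_F|$. Evaluate all quantities belonging to $\hat g$ at $T(z)$. For $i,j\in I_F$, the chain rule gives
$$\partial_ig=\sum_{b\in\hat I}\partial_iT_b\,\partial_b\hat g+O(r^{m-3}),\tag{12}$$
$$\partial_i\partial_jg=\sum_{b,b'\in\hat I}\partial_iT_b\,\partial_jT_{b'}\,\partial_b\partial_{b'}\hat g+\sum_{b\in\hat I}\partial_i\partial_jT_b\,\partial_b\hat g+O(r^{m-3}).\tag{13}$$

Define the square matrix $R_{bi}=\hat h_b\,\partial_iT_b/h_i$. Equation (12) says that $e_i=\sum_bR_{bi}\hat e_b+O(r^{m-3})$. Thus $R^\top R$, and hence $RR^\top$, equals $I+O(r^{m-3})$. It follows that the projection $\hat\Pi^\perp$ onto the orthogonal complement of $\{\hat e_b:b\in\hat I\}$ equals $\Pi_F^\perp+O(r^{m-3})$.

Put $\hat\nu_b=\hat\Pi^\perp\partial_b^2\hat g/\hat h_b^2$. Apply $\hat\Pi^\perp$ to (13), and use (2) for both generators:
$$\delta_{ij}\nu_i=\sum_{b\in\hat I}R_{bi}R_{bj}\hat\nu_b+O(r^{m-3}).$$
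Multiplying by $R$ in the index $j$ gives $R_{bi}(\nu_i-\hat\nu_b)=O(r^{m-3})$ for all $b,i$. Eliminating $\hat\nu_b$ between the equations for $i$ and $j$ gives
$$R_{bi}R_{bj}(\nu_i-\nu_j)=O(r^{m-3}).\tag{14}$$

Let $i\ne j$, and apply Assumption 3.2 at one point of $K$. The function $\nu_i-\nu_j$ has first and second derivatives $O(1)$, and $r$ is small. So either $|\nu_i-\nu_j|\ge\tau/2$ on $K$, or $\partial_k\langle w,\nu_i-\nu_j\rangle\ge\tau/2$ on $K$ for some $k\in I_F$ and some unit vector $w$. In either case, $|\nu_i-\nu_j|\ge\tau r/8$ on at least half of $K$.

By (14), $R_{bi}R_{bj}=O(r^{m-4})$ on that half. Lemma B.3 with $k=m-4$ extends this bound to all of $K$.

Each row of $R$ has an entry of modulus at least $1/(2\sqrt d)$, so its other entries are $O(r^{m-4})$. Since $RR^\top=I+O(r^{m-3})$, the matrix $R$ is within $O(r^{m-4})$ of a signed permutation matrix. We have proved the following.

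> **(∗)** At every point of $K$ and for every $i\in I_F$, the vector $\partial_iT$ has one entry of modulus in $[(2L^2)^{-1},2L^2]$. All its other entries are $O(r^{m-4})$. Different indices $i$ have their large entries in different positions.

### B.5 Step 4 (Extending to the whole cube)

Let $\pi(i)$ be the position of the large entry of $\partial_iT(a)$. By Step 2, (∗) applies to $\partial_iT$ and $\partial_jT$ throughout the connected plane $P_{ij}(a)$. By continuity, their large entries stay in the positions $\pi(i)\ne\pi(j)$. In particular, $\pi$ is a permutation.

Let $\phi_i$ be the restriction of $T_{\pi(i)}$ to $\ell_i(a)$, and set $\phi(z)_{\pi(i)}=\phi_i(z_i)$. By (∗), $\phi$ is a relabeling. Integrating the small entries of $\partial_iT$ and $\partial_jT$ shows that $T-\phi=O(r^{m-4})$ on $P_{ij}(a)$.

Put $\tilde g=\hat g\circ\phi$. It is $C^{m-1}$ on $Q$, with derivatives $O(1)$. By (11), $g-\tilde g=O(r^{m-4})$ on every plane $P_{ij}(a)$. Apply Lemma B.3 with $k=m-4$ to the squares of side $r$ in these planes. This gives
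$$\Delta_a(g,\tilde g)\lesssim r^{m-6}.$$

For $i\ne j$,
$$\partial_i\tilde g=\phi_i'\,\partial_{\pi(i)}\hat g,\qquad\partial_i\partial_j\tilde g=\phi_i'\phi_j'\,\partial_{\pi(i)}\partial_{\pi(j)}\hat g .$$
So $\tilde g$ satisfies the hypotheses of Theorem 4.1(a), with $4L^5$ in place of $L$. That theorem gives
$$\sup_Q\big(|g-\tilde g|+\|Jg-J\tilde g\|\big)\lesssim r^{m-6}.$$
Finally, (R1) and the definition of the encoder give
$$|\hat f(g(z))-\phi(z)|\le2L\,|g(z)-\hat g(\phi(z))|.$$
Since $r^{m-6}\lesssim\eta^{(m-6)/(m+4)}$, the theorem follows. ∎

## C Remaining Proofs

### C.1 Verification of Example 3.3

In this subsection the implied constants are absolute. Write $W_i=\partial_iW$, $S=|\nabla W|^2$, $q=W/S$ and $h_i=1-2\lambda_iq$. Then
$$\partial_iq=W_ih_i/S,\qquad\partial_ig=h_i\,(E_i-2W_i\nabla W/S).$$
Thus $Jg$ is a reflection times a diagonal matrix, and FDI holds.

On $Q^+$ we have $W_i=1+O(\kappa)$, $S=d(1+O(\kappa))$, $q=O(1)$ and $h_i=1+O(\kappa)$. So $Jg$ is within $O(\kappa)$ of a fixed reflection in operator norm, which gives (R1). Since $\partial_jh_i=O(\kappa/d)$, equation (2) gives (R2). Differentiating the formula for $g$ gives (R3) with $M=\mathrm{poly}(d)$.

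On $\{z_k=0\}$, the identity $\langle\partial_i^2g,\partial_kg\rangle=-h_i\partial_kh_i$ gives $\nu_i=2\lambda_iW_ke_k/(Sh_i)$. Therefore
$$|\nu_i-\nu_j|=\frac{2W_k|\lambda_i-\lambda_j|}{S\,h_ih_j}\ge\frac{\kappa}{d^2}.\qquad∎$$

### C.2 Proof of Corollary 3.5

Take $\phi$ from Theorem 3.4. If $|y-g(z)|\le\xi$, then $|\hat f(y)-\phi(z)|\le2L(\varepsilon_n+\xi)$, as in Step 4. In each domain, $\phi_i(z_i)$ has density at most $2L^2e^B$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-\delta$, all $Nd$ empirical distribution functions of the latent coordinates are within $\sqrt{\log(2Nd/\delta)/(2n)}$ of the true ones. This property is preserved by every strictly monotone map. Hence the empirical distribution function of $\hat f_{\pi(i)}(y)$ differs from the distribution function of $\phi_i(z_i)$ by less than $\gamma/4$.

Strictly monotone maps also preserve Kolmogorov distances between domains. So the threshold $\gamma/2$ separates content from style.

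The code $(\hat c(x),\hat s(x'))$ is then within $2\varepsilon_n$ of $\phi(c,s')$. Apply (R1) and the bound $|\hat g\circ\phi-g|\le\varepsilon_n$. ∎

### C.3 Proof of Proposition 3.6

Here $O(\cdot)$ hides fixed powers of $d$. Let $g_0$ be the generator of Example 3.3, and let $z^0=(c^0,\frac12)$ be the center of $Q$.

(a) Let $\psi(z)=b(|z-z^0|^2)$, where $b$ is a fixed smooth function with $b(0)=1$ and $b=0$ on $[1/16,\infty)$. Put
$$\tilde s=z_d+\epsilon\psi,\qquad X=\sum_ih_i^{-2}(\partial_i\tilde s)\,\partial_i,\qquad Y=X/(X\tilde s).$$
The field $X$ is the gradient of $\tilde s$ in the metric $Jg_0^\top Jg_0$. Let $\Theta(c,t)$ be the time-$t$ flow of $Y$ from $(c,0)$, and set $g_1=g_0\circ\Theta$.

The derivatives of $Y-\partial_d$ up to order $m$ are $O(\epsilon)$. Take $\epsilon$ to be a sufficiently large negative power of $d$. The variational equations then give the same bound for $\Theta-\mathrm{id}$. Near the boundary of $Q$ and outside $Q$, we have $Y=\partial_d$ and $\tilde s=z_d$. So $\Theta$ preserves $Q$ and $Q^+$, and $g_1$ satisfies (R1)–(R3).

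Since $\tilde s(\Theta(c,t))=t$, the vectors $\partial_{c_i}\Theta$ are tangent to the level sets of $\tilde s$. They are therefore orthogonal to $\partial_t\Theta=Y$ in the metric above. This is CSDI for $g_1$.

We have $g_1=g_0$ unless $|c-c^0|<1/4$. Thus $g_1$ inherits Assumption 3.2. A uniform content falls in this ball with probability at most $2^{-(d-1)}$. Using the same latent draws for both models, the two labeled samples coincide with probability at least $1/2$.

Both generators map $(c^0,0)$ to the same point $x$, and $(0,\frac12)$ to the same point $x'$. Combining the content of $x$ with the style of $x'$ gives $g_0(z^0)$ in one model and $g_0(\Theta(z^0))$ in the other. The values of $\tilde s$ at $z^0$ and $\Theta(z^0)$ differ by $\epsilon$, and $|\nabla\tilde s|\le2$. So the two answers are at least $\epsilon/4$ apart. Whenever the samples coincide, any estimate is at least $\epsilon/8$ from one of them.

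(b) Carry out the same construction in two dimensions, starting from the identity generator. The resulting $\Theta$ has orthogonal columns and preserves the square. It fixes the two edges through the origin pointwise but is not the identity, so it is not a relabeling. The generator $\Theta\times\mathrm{id}$ with latent density $\det J\Theta$ produces uniform data on $Q$. So does the identity generator with uniform latents.

(c) Take $p$ uniform. Obtain $g_\theta$ by rotating $g_0$ through the angle $\theta$ about $g_0(z^0)$, in the plane of $e_1(z^0)$ and $e_2(z^0)$. The rotation preserves volume and moves points of $\Omega$ by $O(\theta)$. By Lemma B.2, the two data laws are at total variation distance $O(\theta)$. For $\theta=d^{-C'}/n$ with $C'$ large, the laws of $n$ samples are at distance at most $1/4$.

Suppose $\hat g\in\mathcal G$ is $\varepsilon$-accurate for both models. The two relabelings send $z^0$ to points at distance $O(\varepsilon)$. Hence $\partial_1g_0(z^0)$ and $\partial_1g_\theta(z^0)$ are each within $O(\varepsilon)$ of an axis of one orthogonal frame. Their angle is $\theta$, so $\theta=O(\varepsilon)$.

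For $\varepsilon=d^{-C}/n$ with $C$ large, the two success events are therefore disjoint. Their probabilities under the respective models sum to at most $5/4$, so one is less than $3/4$. ∎
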